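# Verifying Monotone Equilibrium Strategies in Smooth Games of Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that monotonicity of equilibrium strategies in unobserved types can be verified, and not only refuted, when the stakes of a game vary independently of types and information. Types may be dependent, and players may hold any further information about one another. Payoffs are known, real analytic and concave in own action. Marginal cost rises at least proportionally from zero, and strategic interaction obeys an elasticity bound. The class contains versions of the Tullock contest, public-good provision and Cournot competition, but not auctions. With continuously distributed types, for any first level of stakes and all but finitely many second levels, both equilibria are monotone if and only if the action distributions satisfy three explicit conditions. This gives a test with finite-sample size control. The exceptional levels cannot be removed in general. Without monotonicity, any infinite set of stakes point identifies the joint type distribution. With $J$ levels it is determined up to order $1/J$ in Wasserstein distance, and an example attains this order. In strongly concave potential games with interior, continuously distributed actions, one moment from any two levels decides whether the ranks of players' actions are preserved.

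## 1 Introduction

Structural work on games of incomplete information usually recovers types by inverting strategies. A first-order condition assigns a type to each observed action, and the resulting type distribution is used for welfare and policy analysis. Guerre, Perrigne and Vuong (2000) developed this method for auctions, and it has since been applied to other games, such as Cournot competition (Aryal and Zincenko, 2024). It requires that higher types take higher actions. With independent private types, single crossing delivers monotonicity (Athey, 2001). With dependent types it need not. An efficient firm may expect efficient rivals and produce less, and two equally efficient firms may act differently because they have heard different news.

Hsu, Li, Liu and Takahashi (2026), henceforth HLLT, test monotonicity in a broad class of games, following the auction test of Liu and Vuong (2021). They show that an action distribution can be rationalized by a monotone equilibrium with symmetric independent private types exactly when actions are i.i.d. and an identified quasi-inverse strategy is increasing. This settles whether some monotone model fits the data. A researcher who inverts strategies also needs to know whether the equilibrium actually played is monotone. The two questions differ. We show that i.i.d. actions with an increasing quasi-inverse can come from dependent types playing a hump-shaped strategy.

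This paper answers the second question for a class of smooth games. We leave the dependence among types and the information of the players unrestricted. This covers unobserved game heterogeneity, private signals about rivals and complete information. We use one observed shifter, the stakes, which must be independent of types and information. Our main results assume known analytic payoffs that are concave in own action, a marginal cost that rises at least proportionally from zero, and a bound on strategic interaction.

Our first result concerns two levels of stakes and continuously distributed types. Monotonicity implies that the quasi-inverse is increasing, that it assigns the same type to each action quantile at both levels, and that the copula of actions is unchanged. We prove the converse. Fix any true model and any first level. For all but finitely many second levels, these three conditions imply that the true equilibria are monotone. If the second level is drawn from a continuous distribution, our test is therefore almost surely consistent against any given non-monotone model.

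Our second result removes monotonicity from identification. Any infinite set of stakes, however narrow, identifies the joint distribution of types. With $J$ levels, its identified set has Wasserstein diameter at most of order $1/J$, and this order is attained in an example. The distance from monotonicity is determined up to an error that is geometric in $J$. Under a suitable design it has uniformly valid confidence intervals of polynomially shrinking length.

Our third result concerns stakes fixed in advance. In Cournot competition with linear demand and quadratic cost, any prescribed finite set of stakes can conceal a failure of monotonicity. In strongly concave potential games with interior, continuously distributed actions, however, any two levels decide whether each player occupies the same rank under both. This last result needs no analyticity.

Our work contributes to the literature on testing latent monotonicity. Restrictions like our three conditions are known to be necessary. The first is the restriction of HLLT. The second resembles the compatibility condition of Guerre, Perrigne and Vuong (2009). The third is related to the copula restrictions of Liu, Vuong and Xu (2017) for binary games. Tests of rank similarity for treatment effects, such as that of Frandsen and Lefgren (2018), also check necessary conditions. The contribution here is sufficiency.

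We also contribute to inference under weak assumptions on information. Bergemann and Morris (2013) and Syrgkanis, Tamer and Ziani (2018) obtain identified sets, and Han, Kaido and Magnolfi (2026) test orderings of information. Bergemann, Brooks and Morris (2022) hold latent information fixed across games, as we do, and characterize sets of counterfactual outcomes. Miyashita (2026) identifies a canonical information structure in linear-quadratic-Gaussian games. To our knowledge, point identification of a nonparametric type distribution from local payoff variation, with players' information about one another unrestricted, is new.

Several of our tools are borrowed. Analytic continuation in a regressor is used for random coefficient models by Beran and Millar (1994) and Masten (2018). Here we must show that Bayesian equilibria are analytic in the stakes, uniformly over information structures. The lower bound adapts the switching constructions of tomography (Lorentz, 1949; see also Logan, 1975). The argument for potential games builds on their equivalence with team problems (Radner, 1962; Monderer and Shapley, 1996; Ui, 2009).

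Section 2 presents the verification result and the test. Section 3 gives examples. Section 4 studies identification without monotonicity, and Section 5 studies stakes fixed in advance. Section 6 concludes. Proofs are in the Appendix.

## 2 Games of Incomplete Information

### 2.1 Equilibrium and the Quasi-Inverse Strategy

There are $N\ge2$ players. Player $i$ chooses $b_i\in\mathcal B=[\underline b,\overline b]$, where $0\le\underline b<\overline b<\infty$, and receives
$$xV_iD_i(b)-c(b_i),\qquad b=(b_1,\dots,b_N).$$
The stakes $x\in(0,\overline x]$ are observed by the players and the econometrician. The type $V_i$ lies in $[\underline v,\overline v]$, where $0<\underline v<\overline v<\infty$. Write $\theta_i=1/V_i$, $\Theta=[1/\overline v,1/\underline v]$ and $M_i=\partial D_i/\partial b_i$. The payoffs and these bounds are known unless we say otherwise.

**Assumption 2.1.** The functions $c,D_1,\dots,D_N$ are twice continuously differentiable. The cost $c$ is convex with $c'>0$ on $(\underline b,\overline b]$, and $D_i$ is concave in $b_i$.

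A *structure* consists of a probability space, $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_N$ that describe what the players know, and types $V_i$ that are $\mathcal F_i$-measurable. Let $F$ denote the joint distribution of types. The benchmark model of HLLT has i.i.d. types and $\mathcal F_i=\sigma(V_i)$. Unobserved game heterogeneity $Z$, of any dimension, corresponds to $\mathcal F_i=\sigma(V_i,Z)$.

**Assumption 2.2.** The structure does not depend on $x$.

Assumption 2.2 is the exclusion restriction. It holds when stakes are assigned at random and do not affect what players learn.

An equilibrium $B^x=(B^x_1,\dots,B^x_N)$ is a profile in which each $B_i^x$ maximizes player $i$'s expected payoff among $\mathcal F_i$-measurable actions. Private randomization can be included in $\mathcal F_i$. A profile is *interior* if it almost surely takes values in a compact subset of $(\underline b,\overline b)^N$. The econometrician learns the distribution $H_x$ of $B^x$ at each available $x$, but never sees the same types at two levels of stakes. Define
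$$m_i(b;x)=\frac{xM_i(b)}{c'(b_i)}.$$

**Lemma 2.1.** *Under Assumption 2.1, an interior profile $B$ with $\mathcal F_i$-measurable components is an equilibrium at $x$ if and only if*
$$\theta_i=E[m_i(B;x)\mid\mathcal F_i],\qquad i=1,\dots,N.\tag{2.1}$$
*In that case, for every bounded measurable $\varphi$,*
$$E[\theta_i\varphi(B_i)]=E[m_i(B;x)\varphi(B_i)].\tag{2.2}$$

The quasi-inverse strategy is $\xi_i(b;x)=1/E[m_i(B^x;x)\mid B_i^x=b]$. With independent actions it is the quasi-inverse of HLLT. By (2.2), it is the harmonic mean of the types that choose $b$.

We call the equilibrium at $x$ *monotone* if each $V_i$ is almost surely a nondecreasing function of $B_i^x$. When $V_i$ has a continuous CDF, this says that $B_i^x=s_i(V_i)$ for a function $s_i$ that is strictly increasing on a set of probability one. Monotonicity conditional on an unobserved $Z$ is not enough, because it does not justify inverting the observed action.

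Let $\Phi$ be the set of nonincreasing functions from $\mathcal B$ to $\Theta$. Our measure of the distance from monotonicity is
$$\Gamma(x)=\sum_{i=1}^N\min_{\varphi\in\Phi}E\big[(\theta_i-\varphi(B_i^x))^2\big].\tag{2.3}$$
The minima exist by Helly's selection theorem. Hence the equilibrium is monotone if and only if $\Gamma(x)=0$.

### 2.2 Verification Result

**Assumption 2.3.** The lower bound is $\underline b=0$, and:

(i) $c$ and the $D_i$ are real analytic on neighborhoods of $\mathcal B$ and $\mathcal B^N$, respectively, with $c'(0)=0$, $c''(0)>0$ and $bc''(b)\ge c'(b)$ on $\mathcal B$;

(ii) $0<\overline x\,\overline v\,M_i(b)<c'(\overline b)$ on $\mathcal B^N$;

(iii) $\sum_{j\ne i}b_j\,|\partial M_i(b)/\partial b_j|<M_i(b)$ on $\mathcal B^N$.

Parts (i) and (ii) rule out corner solutions. Part (iii) says that the absolute elasticities of marginal benefit with respect to rivals' actions sum to less than one. Section 3 gives examples in which this holds for every $N$ and for arbitrarily large stakes.

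Let $\lambda_i=M_i(0)/c''(0)$. The constants $C$, $r$ and $\rho$ below depend only on the payoffs and on $(N,\underline v,\overline v,\overline x)$, never on the structure. The value of $C$ may change from line to line.

**Lemma 2.2.** *Suppose Assumptions 2.1–2.3 hold. For every structure and every $x\in(0,\overline x]$, there is an almost surely unique equilibrium, and it is interior. Let $y_i(x)=\log(B_i^x/x)$. There are $r>0$ and $C<\infty$ such that $y$ extends to a holomorphic map from*
$$\mathcal O=\{z\in\mathbb C:\operatorname{dist}(z,[0,\overline x])<r\}$$
*into $(L^\infty)^N$, with norm at most $C$ and with $y_i(0)=\log(\lambda_iV_i)$.*

As the stakes vanish, beliefs about rivals cease to matter and rescaled actions reveal types. We do not assume that small stakes are observed. The next lemma carries information from the observed stakes to zero.

**Lemma 2.3.** *There is $\rho\in(0,1)$ with the following property. For any distinct $x_1,\dots,x_J\in(0,\overline x]$, there are real weights $\omega_1,\dots,\omega_J$ such that every bounded holomorphic $f$ on $\mathcal O$ satisfies*
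$$\Big|f(0)-\sum_{j=1}^J\omega_jf(x_j)\Big|\le\rho^J\sup_{\mathcal O}|f|.$$
*If $J\ge2$ and the $x_j$ are equally spaced from some $\underline x\in(0,\overline x)$ to $\overline x$, then $\sum_j|\omega_j|\le A^J$, where $A>1$ depends only on $\mathcal O$ and $\underline x$.*

Now consider two levels $x_1$ and $x_2$. For $k=1,2$, let $G_{ik}$ and $Q_{ik}$ be the CDF and the quantile function of $B_i^{x_k}$. Let $U_i^k=G_{ik}(B_i^{x_k})$ be the rank of player $i$'s action. Define
$$\mathcal C_k(u)=\Pr(U_1^k\le u_1,\dots,U_N^k\le u_N),\qquad K_{ik}(\tau)=E\big[m_i(B^{x_k};x_k)\,1(U_i^k\le\tau)\big].$$
Both are identified from $H_{x_k}$. When $G_{ik}$ is continuous, the derivative of $K_{ik}$ is $1/\xi_i(Q_{ik}(\tau);x_k)$ almost everywhere. Consider the following conditions.

(C1) Every $G_{ik}$ is continuous, and every $K_{i1}$ is concave on $[0,1]$.

(C2) $K_{i1}=K_{i2}$ for every $i$.

(C3) $\mathcal C_1=\mathcal C_2$.

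**Theorem 2.1 (Verification of Monotonicity).** *Suppose Assumptions 2.1–2.3 hold. Fix any structure in which each $V_i$ has a continuous CDF, and any $x_1\in(0,\overline x]$.*

*(a) If the equilibria at $x_1$ and $x_2$ are monotone, then (C1)–(C3) hold.*

*(b) If (C1)–(C3) hold, then $\Gamma(x_1)=\Gamma(x_2)$.*

*(c) If $\Gamma(x_1)>0$, then (C1)–(C3) hold for at most $C(1+|\log\Gamma(x_1)|)$ values of $x_2\in(0,\overline x]$.*

*Consequently, there is a finite set $\mathcal E$, depending on the structure and on $x_1$, such that for every $x_2\notin\mathcal E$ the two equilibria are monotone if and only if (C1)–(C3) hold.*

The concavity in (C1) is the null hypothesis of HLLT written in ranks. The conclusion of Theorem 2.1 is about the structure that generated the data, rather than about some structure that could have generated them.

The proof compares the true structure with a fitted one. In the fitted structure, player $i$ knows only $B_i^{x_1}$ and has type $\xi_i(B_i^{x_1};x_1)$. Conditions (C1)–(C3) imply that the fitted structure predicts $H_{x_2}$ correctly. Its error in predicting one particular moment is an analytic function of the stakes. At zero stakes this error equals $\Gamma(x_1)$. If $\Gamma(x_1)>0$, the error can vanish only finitely often.

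### 2.3 Proposed Test

The null hypothesis is
$$H_0:\ \text{the equilibria at }x_1\text{ and }x_2\text{ are monotone.}$$

**Assumption 2.4.** At each level of stakes used, the econometrician observes all actions in $L$ games. Games are independent, and games with the same stakes are identically distributed.

Let $\widehat{\mathcal C}_k$ and $\widehat K_{ik}$ be the sample analogs of $\mathcal C_k$ and $K_{ik}$, with ranks computed from the empirical CDFs. With $\tau,\tau'$ ranging over $[0,1]$, define
$$\widehat S=\max\Big\{\|\widehat{\mathcal C}_1-\widehat{\mathcal C}_2\|_\infty,\ \max_i\|\widehat K_{i1}-\widehat K_{i2}\|_\infty,\ \max_i\sup_{\tau,\tau'}\Big[\tfrac{\widehat K_{i1}(\tau)+\widehat K_{i1}(\tau')}2-\widehat K_{i1}\big(\tfrac{\tau+\tau'}2\big)\Big]\Big\}.$$
For a level $\alpha\in(0,1)$, put
$$\overline m=\max\Big\{1,\ \max_i\frac{\max M_i}{\underline v\min M_i}\Big\},\qquad e_L=\frac1L+\sqrt{\frac{\log(8(L+1)^N/\alpha)}{2L}}.$$
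The test rejects if $\widehat S>4N\overline m\,e_L$, or if some player takes exactly the same action in two games with the same stakes.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.4 hold and each $V_i$ has a continuous CDF.*

*(a) Under $H_0$, the rejection probability is at most $\alpha$ for every $L$.*

*(b) If $H_0$ fails and $x_2\notin\mathcal E$, the rejection probability tends to one as $L\to\infty$.*

The test requires no smoothing and no computation of equilibria.

**Remark 2.1.** The set $\mathcal E$ is unknown, but it is finite. An experimenter who draws $x_2$ once from a continuous distribution avoids it with probability one.

## 3 Examples

We consider versions of the three non-auction games in HLLT. In each, $c(b)=b^2/2$ and $a>0$ is a constant. HLLT observe that with convex costs and concave benefits, their monotonicity restriction holds for every i.i.d. action distribution. Once types are dependent or players have additional signals, monotonicity can fail, and Theorem 2.1 applies.

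Except in the linear demand case, $M_i$ is bounded on the nonnegative orthant. Assumption 2.3(ii) then holds for any $\overline x$ and $\overline v$ when $\overline b$ is large enough.

### 3.1 Tullock Contest Model

Let $x$ be the size of the prize. Following Amegashie (2006) and Wasser (2013), let $D_i=z_i/Z$, where $z_i=a+b_i$ and $Z=\sum_jz_j$. Then $M_i=(Z-z_i)/Z^2$ is positive and decreasing in $b_i$. For $j\ne i$,
$$|\partial M_i/\partial b_j|=|2z_i-Z|/Z^3\le Z^{-2}.$$
Since $\sum_{j\ne i}b_j<Z-z_i$, Assumption 2.3(iii) holds for every $N$.

### 3.2 Public-Good Provision Model

Let $D_i=\Omega(\sum_jb_j)$, and let $x$ be the return on the public good. Suppose $\Omega$ is real analytic on a neighborhood of $[0,\infty)$, with $\Omega''\le0$ and $q|\Omega''(q)|<\Omega'(q)$. Then Assumptions 2.1 and 2.3 hold for every $N$. An example is $\Omega(q)=\log(a+q)$.

### 3.3 Cournot Competition Model

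Let $D_i=b_i\mathcal I(\sum_jb_j)$, and let $x$ scale the price received, as an exchange rate or an ad valorem tax does. Take $\mathcal I(q)=(a+q)^{-p}$ with $0<p\le1$. With $Z=a+\sum_jb_j$ and $s=b_i/Z$,
$$M_i=Z^{-p}(1-ps),\qquad \partial M_i/\partial b_j=-pZ^{-p-1}\big(1-(p+1)s\big)\quad(j\ne i),$$
and $\partial M_i/\partial b_i<0$. The sum in Assumption 2.3(iii) is less than $Z^{-p}(1-s)\le M_i$, for every $N$.

With linear demand $\mathcal I(q)=a-\beta q$, where $\beta>0$, the assumptions hold when
$$\overline x\,\overline v\,a<\overline b<a/(2N\beta).\tag{3.1}$$

## 4 Identification without Monotonicity

### 4.1 Point Identification

When monotonicity fails, inverting actions gives the wrong types. The type distribution is nevertheless identified.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold, and $H_x$ is known for all $x$ in an infinite subset of $(0,\overline x]$.*

*(a) The joint type distribution $F$ is identified. So are $H_x$ and $\Gamma(x)$ for every $x\in(0,\overline x]$.*

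*(b) If the payoffs are unknown but satisfy the assumptions, then the distribution of $(\lambda_1V_1,\dots,\lambda_NV_N)$ and every $H_x$ remain identified.*

Theorem 4.1 allows unobserved game heterogeneity of any form that is independent of the stakes. By part (b), knowledge of the payoffs matters for $F$ only through the scale of each player's type.

### 4.2 Finitely Many Levels of Stakes

Let $d_W$ denote the Wasserstein distance of order one.

**Theorem 4.2.** *Suppose Assumptions 2.1–2.3 hold.*

*(a) If two structures generate the same $H_x$ at $J$ distinct levels $x_1,\dots,x_J$, then*
$$d_W(F,\widetilde F)\le C/J\qquad\text{and}\qquad\max_j|\Gamma(x_j)-\widetilde\Gamma(x_j)|\le C\rho^J.$$

*(b) Let $N=2$, $D_1=D_2=b_1+b_2+b_1b_2$, $c(b)=b^2/2$, $\mathcal B=[0,1]$, $[\underline v,\overline v]=[1,2]$ and $\overline x=1/5$. This game satisfies the assumptions. For any $\underline x>0$ and any $J$ levels in $[\underline x,\overline x]$, there are two structures that generate the same $H_x$ at these levels and have $d_W(F,\widetilde F)\ge\underline x/(6000J)$.*

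Thus the distance from monotonicity can be much easier to learn than the type distribution. The reason is that (2.2) gives
$$\Gamma(x)=\sum_iE[\theta_i^2]-\sum_i\max_{\varphi\in\Phi}E\big[2m_i(B^x;x)\varphi(B_i^x)-\varphi(B_i^x)^2\big].\tag{4.1}$$
The second sum is identified from $H_x$, so only one number has to be extrapolated.

Let $\widehat E_j$ denote the average over the games observed at $x_j$. With the weights of Lemma 2.3, define
$$\widehat\Gamma(x_k)=\sum_{j=1}^J\omega_j\sum_i\widehat E_j\big[(\lambda_ix_j/B_i)^2\big]-\sum_i\max_{\varphi\in\Phi}\widehat E_k\big[2m_i(B;x_k)\varphi(B_i)-\varphi(B_i)^2\big].$$
Each maximization is a bounded isotonic regression.

**Theorem 4.3.** *Suppose Assumptions 2.1–2.4 hold. For every structure, every $k\le J$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$|\widehat\Gamma(x_k)-\Gamma(x_k)|\le C\Big\{\rho^J+\Big(1+\sum_j|\omega_j|\Big)\sqrt{\log(4/\alpha)/L}\Big\}.$$
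*If the levels are equally spaced as in Lemma 2.3 and $J=\max\{2,\lfloor\log L/(4\log A)\rfloor\}$, then for fixed $\alpha$ the bound is $O(L^{-\nu})$ for some $\nu>0$, uniformly over structures.*

Theorem 4.3 gives an upper confidence bound on the mean squared error of monotone inversion. Its coverage does not depend on what the players know.

## 5 Stakes Fixed in Advance

### 5.1 Concealed Non-Monotonicity

We now show that the exceptional set in Theorem 2.1 is needed. Consider a symmetric game, distinct levels $x_1,\dots,x_J$, and the following benchmark. The inverse types $T_1,\dots,T_N$ are i.i.d. with a continuous CDF and support $[t_0,t_1]$ in the interior of $\Theta$. Each player observes only her own type. At each $x_j$ there is an interior equilibrium $B_i^{x_j}=s_j(T_i)$, where $s_j$ is continuous and strictly decreasing.

**Theorem 5.1.** *Suppose Assumption 2.1 holds, and the $J$ random variables*
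$$m_1\big(s_j(t_0),s_j(T_2),\dots,s_j(T_N);x_j\big),\qquad j=1,\dots,J,$$
*have a nonsingular covariance matrix. Then there is a structure with exchangeable, continuously distributed types, in which each player observes only her own type, with the following property. At each $x_j$ it has an equilibrium that reproduces the benchmark action distribution and is strictly decreasing in $V_i$ on an interval of positive probability.*

For $J=1$, the condition says only that rivals' actions move the marginal benefit of the highest type. Independent actions and an increasing quasi-inverse therefore do not establish monotonicity.

The condition holds for every finite set of levels in the Cournot model with linear demand, quadratic cost and (3.1). There, (2.1) gives $s_j(t)=k_j/(t+2\beta x_j)$ with $k_j>0$. The $j$th variable in the theorem is a nonconstant affine function of $\sum_{i\ne1}1/(T_i+2\beta x_j)$. The functions $1/(t+2\beta x_j)$ have distinct poles, so no nontrivial linear combination of them is constant on $[t_0,t_1]$.

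**Remark 5.1.** Some restriction like Assumption 2.3 is also needed. In the lottery contest $D_i=b_i/\sum_jb_j$ with quadratic cost and $\underline b>0$, multiplying the stakes by $t$ and all actions by $\sqrt t$ leaves $m_i$ unchanged. The structure from Theorem 5.1 with $J=1$ then matches the benchmark at every level at which the rescaled actions remain interior.

### 5.2 Rank Invariance in Potential Games

In the construction of Theorem 5.1, each player has the same rank at all the given levels. In potential games this property can be verified at any pair of levels.

**Assumption 5.1.**

(i) The equilibrium actions at $x_1$ and $x_2$ lie in a compact interval $\mathcal A\subset(\underline b,\overline b)$, and every $G_{ik}$ is continuous.

(ii) There is a twice continuously differentiable $\Pi$ with $\partial\Pi/\partial b_i=M_i$ for all $i$.

(iii) For all $b\in\mathcal A^N$ and $\theta\in\Theta^N$, the eigenvalues of $\operatorname{diag}(\theta_ic''(b_i))-x_2\nabla^2\Pi(b)$ lie in $[\mu,\Lambda]$, where $0<\mu\le\Lambda<\infty$.

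Parts (ii) and (iii) hold for public-good provision with any concave $\Omega$ and $c''>0$. They also hold for Cournot competition with linear demand and any convex cost, with
$$\Pi=a\sum_jb_j-\frac\beta2\Big[\Big(\sum_jb_j\Big)^2+\sum_jb_j^2\Big].$$

Let $\widetilde B_i=Q_{i2}(U_i^1)$. This is the action player $i$ would take at $x_2$ if she kept her rank. Define
$$\Delta=E\Big[x_2\Pi(B^{x_2})-\sum_im_i(B^{x_2};x_2)c(B_i^{x_2})\Big]-E\Big[x_2\Pi(\widetilde B)-\sum_im_i(B^{x_1};x_1)c(\widetilde B_i)\Big].$$
The number $\Delta$ is identified from $H_{x_1}$ and $H_{x_2}$.

**Theorem 5.2.** *Suppose Assumptions 2.1, 2.2 and 5.1 hold. Then, in the Euclidean norm,*
$$\frac\mu2E\|B^{x_2}-\widetilde B\|^2\le\Delta\le\frac\Lambda2E\|B^{x_2}-\widetilde B\|^2.\tag{5.1}$$
*Moreover, the following are equivalent: (a) $\Delta=0$; (b) $U_i^1=U_i^2$ almost surely for every $i$; (c) conditions (C2) and (C3) hold.*

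The expectation in (5.1) compares the actions of the same players at two levels of stakes, which are never observed together. Equilibrium determines it up to the known factor $\Lambda/\mu$.

## 6 Conclusion

In the games studied here, monotonicity of strategies does not have to be assumed. A generic second level of stakes reveals whether it holds, and infinitely many levels identify the type distribution whether or not it holds. Neither conclusion restricts what players know about each other.

The results have limits. They do not cover auctions or corner solutions, and they require that information not respond to the stakes. Sections 2 and 4 rely on analytic payoffs. The finite-sample bounds are conservative, and we have not studied their numerical performance.

# Appendix

## A Proofs for Theorems

We use two facts repeatedly. First, (2.2) gives
$$K_{ik}(\tau)=E[\theta_i1(U_i^k\le\tau)].\tag{A.1}$$
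Second, under Assumptions 2.1–2.3, Lemma 2.2 shows that
$$f(x)=\sum_iE\big[(\lambda_ix/B_i^x)^2\big]=\sum_i\lambda_i^2E\big[e^{-2y_i(x)}\big]\tag{A.2}$$
extends holomorphically to $\mathcal O$, with $|f|\le C$ and $f(0)=\sum_iE[\theta_i^2]$.

**Proof of Theorem 2.1.**

(a) Let $F_i$ be the CDF of $V_i$, and write $V_i=\xi(B_i^{x_k})$ with $\xi$ nondecreasing. An atom of $B_i^{x_k}$ would give an atom of $V_i$, so $G_{ik}$ is continuous. For every $b$, up to null sets,
$$\{V_i<\xi(b)\}\subset\{B_i^{x_k}\le b\}\subset\{V_i\le\xi(b)\}.$$
Hence $G_{ik}=F_i\circ\xi$, and $U_i^1=U_i^2=F_i(V_i)$ almost surely. This gives (C3). By (A.1), $K_{ik}(\tau)=\int_0^\tau du/F_i^{-1}(u)$ for both $k$. This gives (C2) and the concavity in (C1).

(b) Since $G_{ik}$ is continuous, $U_i^k$ is uniform and $B_i^{x_k}=Q_{ik}(U_i^k)$ almost surely. By (A.1), (C1) and (C2), there is a nonincreasing $\varphi_i:[0,1]\to\Theta$ such that
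$$E[\theta_i\mid B_i^{x_k}]=\varphi_i(U_i^k),\qquad k=1,2.$$
The conditional mean is thus a nonincreasing function of the action, so it attains the minimum in (2.3). Therefore
$$\Gamma(x_k)=\sum_i\Big(E[\theta_i^2]-\int_0^1\varphi_i(u)^2du\Big),\qquad k=1,2.\tag{A.3}$$

(c) Let $T_i=E[\theta_i\mid B_i^{x_1}]$. Define the fitted structure on the same probability space, with information $\mathcal F_i^\circ=\sigma(B_i^{x_1})$ and types $1/T_i\in[\underline v,\overline v]$. It does not depend on $x_2$. Let $f^\circ$ be the function (A.2) for this structure.

Suppose (C1)–(C3) hold at some $x_2$. By (A.3),
$$f(0)-f^\circ(0)=\sum_i\big(E[\theta_i^2]-E[T_i^2]\big)=\Gamma(x_1).$$
Put $\widetilde B_i=Q_{i2}(U_i^1)$, which is $\mathcal F_i^\circ$-measurable. By (C3), $(\widetilde B,U^1)$ has the same distribution as $(B^{x_2},U^2)$. In particular, $\widetilde B$ is interior. By (C2) and (A.1), for every $\tau$,
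$$E[m_i(\widetilde B;x_2)1(U_i^1\le\tau)]=K_{i2}(\tau)=K_{i1}(\tau)=E[T_i1(U_i^1\le\tau)].$$
The rank $U_i^1$ generates $\mathcal F_i^\circ$ up to null sets, so $E[m_i(\widetilde B;x_2)\mid\mathcal F_i^\circ]=T_i$. By Lemmas 2.1 and 2.2, $\widetilde B$ is the unique equilibrium of the fitted structure at $x_2$. Its distribution is $H_{x_2}$, so $f(x_2)=f^\circ(x_2)$.

If (C1)–(C3) hold at $J$ distinct values of $x_2$, then Lemma 2.3 applied to $f-f^\circ$ gives $\Gamma(x_1)\le C\rho^J$. This is the bound in (c).

For the final claim, let $\mathcal E$ be empty if $\Gamma(x_1)=0$, and let it be the set of values in (c) otherwise. If $x_2\notin\mathcal E$ and (C1)–(C3) hold, then $\Gamma(x_1)=0$. By (b), $\Gamma(x_2)=0$ as well. The converse is (a). $\square$

**Proof of Theorem 2.2.** Suppose first that every $G_{ik}$ is continuous, so that ties have probability zero. By (2.1), $c'(B_i^x)\ge x\underline v\min M_i$. Hence $0<m_i(B^x;x)\le\overline m$.

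Let $\overline{\mathcal C}_k$ and $\overline K_{ik}$ be the sample analogs computed with the true ranks, and put $\varepsilon=e_L-1/L$. On the grid of multiples of $1/L$, these functions comprise at most $4(L+1)^N$ sample averages. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$,
$$|\overline{\mathcal C}_k-\mathcal C_k|\le\varepsilon\quad\text{and}\quad|\overline K_{ik}-K_{ik}|\le\overline m\varepsilon$$
at all grid points. We work on this event.

All these functions are nondecreasing. The function $\mathcal C_k$ is $1$-Lipschitz in each coordinate, and $K_{ik}$ is $\overline m$-Lipschitz. The two errors are therefore at most $Ne_L$ and $\overline me_L$ everywhere. The same argument for the margins of $\overline{\mathcal C}_k$ shows that each estimated rank is within $e_L$ of the true rank. It follows that
$$\|\widehat{\mathcal C}_k-\mathcal C_k\|_\infty\le2Ne_L,\qquad\|\widehat K_{ik}-K_{ik}\|_\infty\le2\overline me_L.$$
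Thus $|\widehat S-S|\le4N\overline me_L$, where $S\ge0$ is the population value of the statistic. A continuous midpoint-concave function is concave, so $S=0$ if and only if (C1)–(C3) hold. Part (a) now follows from Theorem 2.1(a).

In part (b), Theorem 2.1 shows that one of the conditions fails. If some $G_{ik}$ has an atom, a tie occurs with probability tending to one. Otherwise $S>0$. The bound above with $\alpha$ replaced by $1/L$ shows that $\widehat S\to S$ in probability, while the critical value tends to zero. $\square$

**Proof of Theorem 4.1.** For $u\in\mathbb R^N$, Lemma 2.2 shows that
$$\chi_u(z)=E\big[\exp(\mathrm i\,u\cdot y(z))\big]\quad\text{is holomorphic on }\mathcal O,\qquad|\chi_u|\le e^{C\|u\|_1}.\tag{A.4}$$
For $x\in(0,\overline x]$, the values $\chi_u(x)$, $u\in\mathbb R^N$, determine $H_x$ and are determined by it.

Take two models that agree on an infinite set of stakes. If their payoffs differ, use the smaller of their two radii $r$. The set of stakes has an accumulation point in $[0,\overline x]\subset\mathcal O$. By the identity theorem, their functions $\chi_u$ agree throughout $\mathcal O$. Hence they have the same $H_x$ for all $x\in(0,\overline x]$, and the same distribution of $y(0)=(\log\lambda_iV_i)_i$. This proves (b).

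With known payoffs, the $\lambda_i$ are known, so $F$ is identified. Then (4.1) identifies $\Gamma(x)$. $\square$

**Proof of Theorem 4.2.**

(a) The functions (A.2) of the two structures agree at $x_1,\dots,x_J$. Lemma 2.3 and (4.1) give the bound for $\Gamma$. By (A.4) and the same lemma,
$$|\chi_u(0)-\widetilde\chi_u(0)|\le2e^{C\|u\|_1}\rho^J.$$

Let $g$ be $1$-Lipschitz on $[\underline v,\overline v]^N$ and vanish at one point. Regard $g$ as a function of $(\log\lambda_iv_i)_i$, and extend it by reflection to a function that is periodic in each coordinate. The period does not depend on $g$. The supremum and the Lipschitz constant of the extension are at most $C$.

Convolution with a product of Jackson kernels gives a trigonometric polynomial of degree at most $n$ in each coordinate. It is uniformly within $C/n$ of $g$, and its coefficients are bounded by $C$. Therefore
$$\Big|\int g\,d(F-\widetilde F)\Big|\le C/n+C(2n+1)^Ne^{Cn}\rho^J.$$
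Take $n=\lceil\delta J\rceil$, with $\delta>0$ so small that the second term decays geometrically in $J$. The Kantorovich–Rubinstein formula gives $d_W(F,\widetilde F)\le C/J$.

(b) Here $M_i=1+b_j$, where $j$ is the other player, and the assumptions are immediate. The equilibrium conditions are
$$B_i=xV_i(1+E[B_j\mid\mathcal F_i]),$$
so all actions are at most $4/5$.

*Step 1 (a family of structures).* Let $(V_1,Y)$ have density $q$ on $[1,2]\times[0,1]$. Let $Z\in\{0,1\}$ satisfy $\Pr(Z=1\mid V_1,Y)=Y/V_1$, and set $V_2=1+Z$. Player 1 observes $(V_1,Y)$, and player 2 observes $Z$.

Take $q=1$, and let $z_{j0}$ and $z_{j1}$ be player 2's equilibrium actions at $x_j$ when $Z=0$ and $Z=1$. Then
$$B_1^{x_j}=x_j\big[(1+z_{j0})V_1+(z_{j1}-z_{j0})Y\big].$$
We have $z_{j1}\ge2x_j$ and $z_{j0}\le9x_j/5$. So $B_1^{x_j}$ is a function of $Y-\eta_jV_1$, where
$$\eta_j=-\frac{1+z_{j0}}{z_{j1}-z_{j0}},\qquad|\eta_j|\le10/\underline x.$$

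*Step 2 (a perturbation).* Let $h=\underline x/(160J)$ and $R=[5/4,7/4]\times[1/4,3/4]$. Let $\mathsf T_j$ translate functions of $(v,y)$ by the vector $h(1,\eta_j)$. Define
$$g=\prod_{j=1}^J\Big(\frac{I-\mathsf T_j}2\Big)^2\big[\cos(\pi v/h)1_R\big].$$
Each $\mathsf T_j$ reverses the sign of $\cos(\pi v/h)$. Hence
$$g=\cos(\pi v/h)\,w,\qquad w=\prod_{j=1}^J\Big(\frac{I+\mathsf T_j}2\Big)^21_R.$$
The function $w$ is an average of translates of $1_R$ by at most $1/8$ in each coordinate. Thus $0\le w\le1$, and $w$ is supported in $[1,2]\times[0,1]$.

If $\ell$ is affine and $\varphi$ is bounded and measurable, then $(I-\mathsf T_j^{-1})^2$ annihilates $\ell(v,y)\varphi(y-\eta_jv)$. The translations commute, so
$$\iint\ell(v,y)\varphi(y-\eta_jv)g(v,y)\,dv\,dy=0,\qquad j=1,\dots,J.\tag{A.5}$$

*Step 3 (observational equivalence).* Put $q_\pm=1\pm vg/2$. These functions are nonnegative, and they integrate to one by (A.5). Relative to $q=1$, the joint density of $(V_1,Y,Z)$ changes by $\pm yg/2$ on $\{Z=1\}$ and by $\pm(v-y)g/2$ on $\{Z=0\}$. By (A.5), the joint distribution of $(Y-\eta_jV_1,Z)$ is unchanged.

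The strategies of Step 1 therefore still satisfy player 2's equilibrium condition. They satisfy player 1's because her belief $Y/V_1$ is unchanged. Both structures thus generate the same $H_{x_j}$ for every $j$.

*Step 4 (separation).* The function $(h/\pi)\cos(\pi v/h)$ is $1$-Lipschitz, and $\cos^2(\pi v/h)$ is invariant under each $\mathsf T_j$. Hence
$$d_W(F_+,F_-)\ge\frac h\pi\iint v\cos^2(\pi v/h)\,w\ge\frac h\pi\iint_R\cos^2(\pi v/h)\ge\frac h{10\pi}\ge\frac{\underline x}{6000J}.\qquad\square$$

**Proof of Theorem 4.3.** The first term of $\widehat\Gamma(x_k)$ has mean $\sum_j\omega_jf(x_j)$. By Lemma 2.3, this is within $C\rho^J$ of $\sum_iE[\theta_i^2]$. The variables $x_j/B_i^{x_j}$ are bounded by $C$. By Hoeffding's inequality, the sampling error of this term is at most $C\sum_j|\omega_j|\sqrt{\log(4/\alpha)/L}$ with probability at least $1-\alpha/2$.

For the second term, write $\varphi(b)=\int_0^{1/\underline v}1(\varphi(b)>s)\,ds$, and do the same for $\varphi^2$. The sets $\{\varphi>s\}$ are initial intervals of $\mathcal B$. So the error in the second term is at most $C$ times the largest sampling error among the averages of $m_i1(B_i\in I)$ and $1(B_i\in I)$, over all players $i$ and all initial intervals $I$.

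These are uniformly bounded VC classes. The largest error therefore has mean at most $C/\sqrt L$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the bounded differences inequality, it is at most $C\sqrt{\log(4/\alpha)/L}$ with probability at least $1-\alpha/2$. Combining the two bounds with (4.1) proves the first claim.

With the stated $J$, we have $\sum_j|\omega_j|\le A^2L^{1/4}$, and $\rho^J$ is at most a constant times a negative power of $L$. This proves the second claim. $\square$

**Proof of Theorem 5.1.** Let $Y_i\in\mathbb R^J$ have coordinates $m_i(B^{x_j};x_j)-T_i$. It is bounded, and $E[Y_i\mid T_i]=0$ by (2.1). The covariance matrix $\Sigma(t)$ of $Y_i$ given $T_i=t$ is continuous in $t$ and nonsingular at $t_0$.

For small $h>0$, define $\eta_i=\mathbf 1^\top\Sigma(T_i)^{-1}Y_i$ on $\{T_i<t_0+h\}$, and $\eta_i=0$ elsewhere. On the first event,
$$E[\eta_i\mid T_i]=0,\qquad E[\eta_iY_i\mid T_i]=\mathbf 1.$$
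Choose $h$ so small that $2h|\eta_i|\le1$, $t_0+h<t_1$ and $t_0-h\in\Theta$.

Put $\delta(t)=2(t-t_0)$, and define $p(t)\in[0,1/5]$ by
$$\frac{p(t)}{1-p(t)}=\frac{(t_0+h-t)_+}{4h}.$$
Given $T=(T_1,\dots,T_N)$, draw independent $\epsilon_i\in\{0,1\}$ with
$$\Pr(\epsilon_i=1\mid T)=p(T_i)\big(1-\delta(T_i)\eta_i\big).$$
By Bayes' rule,
$$E[Y_i\mid T_i,\epsilon_i=1]=-\delta(T_i)\mathbf 1,\qquad E[Y_i\mid T_i,\epsilon_i=0]=\frac{p(T_i)\delta(T_i)}{1-p(T_i)}\mathbf 1.$$

Define new inverse types by
$$\theta_i=\begin{cases}2t_0-T_i,&\epsilon_i=1,\\ T_i+(T_i-t_0)(t_0+h-T_i)_+/(2h),&\epsilon_i=0.\end{cases}$$
Then $E[m_i(B^{x_j};x_j)\mid T_i,\epsilon_i]=\theta_i$ for every $j$.

The first branch is strictly decreasing in $T_i$ and lies below $t_0$ almost surely. The second has slope at least $1/2$ and lies in $(t_0,t_1]$ almost surely. Hence $\theta_i$ has a continuous CDF and determines $(T_i,\epsilon_i)$. The new types are exchangeable by symmetry.

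By Lemma 2.1, the benchmark actions form an equilibrium when $\mathcal F_i=\sigma(\theta_i)$. The event $\{\theta_i<t_0\}$ has probability $E[p(T_i)]>0$. On it, the action $s_j(2t_0-\theta_i)$ is strictly increasing in $\theta_i$, and so strictly decreasing in $V_i$. $\square$

**Proof of Theorem 5.2.** Let $W(b,\theta)=x_2\Pi(b)-\sum_i\theta_ic(b_i)$. Since $\widetilde B_i$ is a function of $B_i^{x_1}$, applying (2.2) at both levels gives
$$\Delta=E\big[W(B^{x_2},\theta)-W(\widetilde B,\theta)\big].$$
Put $d=\widetilde B-B^{x_2}$. Each $d_i$ is $\mathcal F_i$-measurable, so (2.1) at $x_2$ implies $E[\nabla_bW(B^{x_2},\theta)\cdot d]=0$. Taylor's formula then gives
$$\Delta=-E\int_0^1(1-s)\,d^\top\nabla_b^2W(B^{x_2}+sd,\theta)\,d\;ds.$$
Assumption 5.1(iii) yields (5.1).

If $\Delta=0$, then $B_i^{x_2}=Q_{i2}(U_i^1)$ almost surely. Applying the continuous CDF $G_{i2}$ gives (b). By (A.1), (b) implies (c).

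Finally, suppose (c) holds. By (C3), $\widetilde B$ and $B^{x_2}$ have the same distribution, so the terms of $\Delta$ that involve $\Pi$ cancel. The two cost terms of player $i$ are $\int c(Q_{i2})\,dK_{i2}$ and $\int c(Q_{i2})\,dK_{i1}$. They cancel by (C2). Hence $\Delta=0$. $\square$

## B Proofs for Lemmas

**Proof of Lemma 2.1.** Put $g_i=xV_iE[M_i(B)\mid\mathcal F_i]-c'(B_i)$. Let $\beta$ be an $\mathcal F_i$-measurable action. Player $i$'s expected payoff from $B_i+s(\beta-B_i)$ is concave in $s\in[0,1]$, and its derivative at zero is $E[g_i(\beta-B_i)]$. So $B_i$ is optimal if and only if this derivative is nonpositive for every $\beta$. Equivalently, almost surely,
$$g_i\le0\ \text{ on }\{B_i<\overline b\},\qquad g_i\ge0\ \text{ on }\{B_i>\underline b\}.\tag{B.1}$$
For an interior profile this says $g_i=0$. Dividing by the $\mathcal F_i$-measurable variable $V_ic'(B_i)$ gives (2.1). Iterated expectations give (2.2). $\square$

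**Proof of Lemma 2.2.**

*Step 1 (bounds).* Let $B$ be an equilibrium at $x\in(0,\overline x]$. Since $c'(0)=0<M_i$, (B.1) forces $B_i>0$. It then gives
$$c'(B_i)\le\overline x\,\overline v\max M_i<c'(\overline b).$$
Hence $B_i\le b^*$ for a constant $b^*<\overline b$, and $g_i=0$.

The function $\kappa(b)=c'(b)/b$, with $\kappa(0)=c''(0)$, is analytic, positive and nondecreasing on $\mathcal B$. We have
$$B_i/x=V_iE[M_i(B)\mid\mathcal F_i]/\kappa(B_i).$$
So $|\log(B_i/x)|\le C_0$ for a constant $C_0$, which we choose to bound $|\log(\lambda_iV_i)|$ as well. In particular, the equilibrium is interior.

Define
$$n_i(y,x)=\frac{e^{-y_i}M_i(xe^{y_1},\dots,xe^{y_N})}{\kappa(xe^{y_i})}$$
on the compact set
$$\mathcal Z=\{(y,x)\in[-C_0,C_0]^N\times[0,\overline x]:xe^{y_j}\le b^*\text{ for all }j\}.$$
For $x>0$, $n_i(y,x)=m_i(b;x)$ with $b_j=xe^{y_j}$. Also $n_i(y,0)=\lambda_ie^{-y_i}$. On $\mathcal Z$,
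$$-\frac{\partial n_i}{\partial y_i}=n_i\Big(1+\frac{b_i\kappa'(b_i)}{\kappa(b_i)}-\frac{b_i}{M_i}\frac{\partial M_i}{\partial b_i}\Big)\ge n_i>0,\qquad\sum_{j\ne i}\Big|\frac{\partial n_i}{\partial y_j}\Big|\le\gamma n_i.\tag{B.2}$$
Here $\gamma<1$ by Assumption 2.3(iii) and compactness.

Let $\mathbb Y=\prod_iL^\infty(\mathcal F_i;\mathbb C)$, with the maximum norm, and put
$$\Psi_i(y,x)=V_iE[n_i(y,x)\mid\mathcal F_i]-1.$$
Call a real $y\in\mathbb Y$ a *solution at $x$* if $(y,x)\in\mathcal Z$ almost surely and $\Psi(y,x)=0$. For $x>0$, solutions correspond exactly to equilibria. At $x=0$, the only real zero of $\Psi$ is $y_i=\log(\lambda_iV_i)$, and it is a solution.

*Step 2 (uniqueness).* Let $y$ and $y+d$ be solutions at the same $x$. The section of $\mathcal Z$ at $x$ is convex. Integrate the derivative of $n_i$ along $y+sd$, $s\in[0,1]$, and condition on $\mathcal F_i$. Since $d_i$ is $\mathcal F_i$-measurable, (B.2) gives
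$$\overline n_i|d_i|\le\gamma\,\overline n_i\|d\|,\qquad\overline n_i=E\Big[\int_0^1n_i(y+sd,x)\,ds\ \Big|\ \mathcal F_i\Big]>0.$$
Thus $\|d\|\le\gamma\|d\|$, so $d=0$.

*Step 3 (local extension).* The formula for $n_i$ defines a holomorphic function on a complex $\delta$-neighborhood of $\mathcal Z$, with bounded first and second derivatives, for some $\delta>0$. Let $y^*$ be a solution at $x^*$. Then $\Psi$ is a holomorphic $\mathbb Y$-valued map on
$$\{\|y-y^*\|<\delta,\ |x-x^*|<\delta\}.$$
Conditional expectation has norm one on $L^\infty$. The first two derivatives of $\Psi$ are therefore bounded by a constant $C_1$ that does not depend on the structure or on $x^*$.

The derivative $\mathsf D$ of $\Psi$ in $y$ at $(y^*,x^*)$ has the form $(\mathsf Dd)_i=-a_id_i+(\mathsf Rd)_i$, where
$$a_i=-V_iE\Big[\frac{\partial n_i}{\partial y_i}\Big|\mathcal F_i\Big],\qquad(\mathsf Rd)_i=V_iE\Big[\sum_{j\ne i}\frac{\partial n_i}{\partial y_j}d_j\Big|\mathcal F_i\Big].$$
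Since $V_iE[n_i\mid\mathcal F_i]=1$, (B.2) gives $a_i\ge1$ and $\|\mathsf R\|\le\gamma$. A Neumann series shows that $\mathsf D$ is invertible, with $\|\mathsf D^{-1}\|\le1/(1-\gamma)$.

Choose $0<r\le r_0<\delta$ such that
$$\frac{C_1(r_0+r)}{1-\gamma}\le\frac12,\qquad\frac{C_1r}{1-\gamma}\le\frac{r_0}2,\qquad(b^*+re^{C_0})e^{r_0}<\overline b.$$
For complex $x$ with $|x-x^*|<r$, the first two inequalities make $y\mapsto y-\mathsf D^{-1}\Psi(y,x)$ a contraction of the ball $\|y-y^*\|\le r_0$ into itself, with modulus $1/2$. Its iterates from $y^*$ are holomorphic in $x$ and converge uniformly. The limit $y(x)$ is holomorphic, satisfies $\Psi(y(x),x)=0$, and has norm at most $C_0+r_0$. It is real when $x$ is real.

If in addition $x\in(0,\overline x]$, the third inequality shows that the profile $(xe^{y_i(x)})_i$ is interior. By Lemma 2.1 it is an equilibrium, so $y(x)$ is a solution. If the disc contains $x=0$, then $y(0)$ is the solution found in Step 1.

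*Step 4 (global extension).* Start from the solution at zero and apply Step 3 in increments of $r/2$. This gives a solution at every $x\in[0,\overline x]$, which proves existence.

The discs of radius $r$ centered in $[0,\overline x]$ have union $\mathcal O$. If two of them overlap, their intersection is convex and contains a nondegenerate subinterval of $[0,\overline x]$. By Step 2, the two local extensions agree on that subinterval. By the identity theorem, they agree on the whole intersection. Together they define the required map. $\square$

**Proof of Lemma 2.3.** Let $\psi$ map $\mathcal O$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$. By the symmetry of $\mathcal O$, $\psi$ is real on $[0,\overline x]$, and so $\psi'>0$ there. Put $\rho=\psi(\overline x)$ and $\zeta_j=\psi(x_j)\in(0,\rho]$. Define
$$P(\zeta)=\prod_{j=1}^J\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad\omega_j=-\frac{P(0)}{\zeta_jP'(\zeta_j)}.$$
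For $\rho<s<1$, the residue theorem gives
$$f(0)-\sum_j\omega_jf(x_j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=s}\frac{f(\psi^{-1}(\zeta))\,P(0)}{\zeta P(\zeta)}\,d\zeta.$$
As $s\uparrow1$, $|P|\to1$ uniformly on the circle. Since $|P(0)|\le\rho^J$, the first claim follows.

From the definition, $|\omega_j|\le\prod_{k\ne j}|\zeta_j-\zeta_k|^{-1}$. For equally spaced levels, $|\zeta_j-\zeta_k|\ge\delta|j-k|/J$, where $\delta\in(0,1]$ depends only on $\psi$ and $\underline x$. Hence
$$\sum_j|\omega_j|\le\Big(\frac J\delta\Big)^{J-1}\sum_{j=1}^J\frac1{(j-1)!\,(J-j)!}=\frac{(2J/\delta)^{J-1}}{(J-1)!}\le\Big(\frac{2e}\delta\Big)^J.\qquad\square$$
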